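\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\wham}[1]{\smallbreak\noindent\textbf{#1}\ \ \ignorespaces}
\newcommand{\PF}{\wham{Proof:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\temp}{\varrho}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\clS}{\mathcal{S}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\Ebar}{E^\bullet}
\newcommand{\Ecrit}{E^\circ}
\newcommand{\Tf}{T_{\mathsf f}^0}
\newcommand{\TGD}{T_{\mathsf{GD}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\title{PAC Global Optimization via Restarted Langevin:\\
A Short Proof Without Spectral Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

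\begin{document}
\maketitle

\begin{abstract}
\textit{How long must a Langevin diffusion explore before gradient flow can finish the job?}
Kontoyiannis and Meyn answer this question by estimating the time to reach equilibrium. Their argument uses spectral theory, heat kernel bounds, and the low-temperature asymptotics of the spectral gap.

We give a short proof of their work bound that uses none of these. The diffusion is observed at multiples of its temperature. On this time scale Girsanov's formula gives simple upper and lower bounds on the transition density, and the Cauchy--Schwarz inequality along a path then bounds the time needed to approach a global minimizer. The same estimates identify the exact exponent in the exploration time. It is Hajek's critical depth, which never exceeds the energy barrier in the original bound.
\end{abstract}

\section{Introduction}

Noise lets an optimizer leave a poor basin, and gradient descent gives accuracy once a good basin is found. The question is when to pass from one to the other.

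Kontoyiannis and Meyn \cite{KM} pose it as follows. Let $\Gamma\colon\R^d\to\R$ have minimum value $\Gamma^\star$. An algorithm with output $\widehat X$ is called \textit{$(\varepsilon,\delta)$-PAC} if
\[
\Prob\{\Gamma(\widehat X)-\Gamma^\star>\varepsilon\}\le\delta ,
\]
and its work is the total time simulated. Their main result, \cite[Prop.~4.9 and eq.~(13)]{KM}, splits the work of a restarted Langevin scheme into one term depending on $\delta$ and another depending on $\varepsilon$. The goal of this paper is to prove that result from first principles.

\subsection{Assumptions}

We normalize $\Gamma^\star=0$. The Langevin diffusion at temperature $\temp>0$ and the gradient flow are
\begin{equation}
dX_t=-\nabla\Gamma(X_t)\,dt+\sqrt{2\temp}\,dB_t ,
\qquad\qquad
\tfrac{d}{dt}x_t=-\nabla\Gamma(x_t).
\label{e:dyn}
\end{equation}
The following is implied by \cite[Assumption~1.1]{KM} and is in force throughout. The additional condition $|\nabla\Gamma(x)|\to\infty$ imposed there is not needed.

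\begin{assumption}
\textbf{(i)} $\Gamma$ is $C^2$ with bounded Hessian, and $\Gamma(x)/\log(1+|x|)\to\infty$ as $|x|\to\infty$.

\wham{(ii)} There is a compact \textit{target set} $\clS$ with \textit{attraction margin} $\eta=\inf_{\clS^c}\Gamma>0$, and there are $c_\clS,\mu_\clS>0$ such that $\Gamma(x_t)\le c_\clS e^{-\mu_\clS t}$ for $t\ge0$ whenever $x_0\in\clS$.
\end{assumption}

Thus for $0<\varepsilon\le c_\clS$, the gradient flow started in $\clS$ attains accuracy $\varepsilon$ by time
$\TGD=\mu_\clS^{-1}\log(c_\clS/\varepsilon)$.
Both of the methods below begin with $N$ independent copies of the diffusion, run from a fixed state $x$ up to a horizon $\Tf$.

\begin{quote}
\wham{Best-state method.} Take the state of lowest objective value seen on any trajectory, and follow the gradient flow from it for time $\TGD$.

\wham{Parallel method.} Follow the gradient flow for time $\TGD$ from each of the $N$ terminal states, and return the best result.
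\end{quote}

\wham{Energy landscape}
Let $H(x,y)$ be the infimum, over continuous paths from $x$ to $y$, of the maximum of $\Gamma$ on the path. The \textit{dominant energy barrier} of \cite{KM} and the \textit{critical depth} of Hajek \cite{Hajek} are, respectively,
\[
\Ebar=\sup_{x,y}\,\{H(x,y)-\Gamma(x)-\Gamma(y)\},
\qquad
\Ecrit=\sup_x\ \inf_{y:\,\Gamma(y)=0}\{H(x,y)-\Gamma(x)\}.
\]
Clearly $0\le\Ecrit\le\Ebar$. The two agree if the minimizer $x^\star$ is unique, because $H(x,y)\le\max\{H(x,x^\star),H(y,x^\star)\}$. For a symmetric double well, $\Ecrit=0<\Ebar$.

\subsection{Complexity}

Write $L=\log(1/\delta)$ and $\Lambda=L/N$, so that $\delta^{1/N}=e^{-\Lambda}$. The number $N$ may be fixed or may vary with $\delta$, provided $\Lambda\to\infty$ as $\delta\downarrow0$.

\begin{theorem}
\label{t:main}
Fix $E>0$, and let the temperature and horizon satisfy, as $\delta\downarrow0$,
\begin{equation}
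\temp=a\,\frac{N\eta}{L}\quad\text{with }a=a_\delta\to1,
\qquad\qquad
\Tf=\exp\Big\{\frac{(E+o(1))L}{N\eta}\Big\}.
\label{e:design}
\end{equation}

\wham{(i)} Suppose $E>\Ecrit$, as is the case for every $E>\Ebar$. For each $x$ and all sufficiently small $\delta$, the best-state method is $(\varepsilon,\delta)$-PAC for every $\varepsilon\in(0,c_\clS]$. In particular, the PAC requirement is met with work
\[
N\exp\Big\{\frac{EL}{N\eta}\Big\}+\frac1{\mu_\clS}\log\frac{c_\clS}{\varepsilon}.
\]

\wham{(ii)} Suppose $E>\Ecrit$ and $1-a\ge(d+1)\Lambda^{-1}\log\Lambda$. For each $x$ and all sufficiently small $\delta$,
\begin{equation}
\Prob_x\{X_{\Tf}\notin\clS\}\le\delta^{1/N}.
\label{e:terminal}
\end{equation}
Hence the parallel method is $(\varepsilon,\delta)$-PAC, with work $N(\Tf+\TGD)$.

\wham{(iii)} Suppose $E<\Ecrit$ and $N$ is fixed. There are $x$ and $\varepsilon>0$ for which both methods fail with probability tending to one.
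\end{theorem}

Taking $N=\lceil L/\log\log L\rceil$ in (i) gives work $L^{1+o(1)}+O(\log(1/\varepsilon))$, which is \cite[eq.~(15)]{KM}.

\wham{Comparison with the original statement}
Prop.~4.9 of \cite{KM} concerns the best-state method with $N$ fixed and $a\uparrow1$. It gives the horizon in \eqref{e:design} for an arbitrary $E>\Ebar$. Since $E$ is arbitrary, this is a statement that the horizon suffices, and it is used in that way in \cite[eqs.~(13), (24)]{KM}. It is therefore contained in part~(i). Part~(iii) adds the matching lower bound.

The proof in \cite{KM} goes through the terminal bound \eqref{e:terminal}, which is why we include part~(ii). That bound requires some restriction on $a$: Section~\ref{s:parallel} shows that it can fail for $a=1-1/L$. The Appendix recovers it, for $E>\Ebar$, under exactly the condition on the Gibbs measure that the original proof uses. Part~(i) needs no such restriction.

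\subsection{Contributions}

\wham{Hitting in place of mixing.}
The best-state method needs only one visit to a low state. We bound the probability of no such visit directly. Convergence to equilibrium is not used, and the unbounded state space costs only a union bound.

\wham{One formula in place of the general theory.}
Sampled with time step $\temp$, the diffusion is a reversible chain whose steps have length of order $\temp$ on bounded sets. The Gibbs density changes by a bounded factor over this distance. As a result, everything we need about the chain can be read off from Girsanov's formula. Its Dirichlet form is defined for all bounded measurable functions, so no question of regularity or of the domain of a generator arises.

\subsection{Related work}

The proof in \cite{KM} has five ingredients. A multiplicative drift condition gives a discrete spectrum in a weighted $L_\infty$ space \cite{KM05}. The spectral gap is transferred to $L_2$ \cite{KM12}. The density estimates of \cite{MPZ} turn $L_2$ convergence into pointwise convergence. Laplace's principle controls the Gibbs measure. Finally, the barrier enters through Jacquot's theorem \cite{Jacquot} that the gap is $\exp\{-(\Ebar+o(1))/\temp\}$. None of these results is used below.

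The closest alternative route starts from the Poincar\'e inequality of Holley, Kusuoka and Stroock \cite{HKS} on a compact manifold. Fournier and Tardif \cite{FT} apply it to annealing in $\R^d$ by means of an auxiliary diffusion on a torus, parabolic regularity, and a smoothing of the initial condition, the last also by Girsanov's theorem. Wang and Zhu \cite{WZ} work with reflected diffusions and chains of balls ending at the global minimizers. They obtain terminal bounds without mixing between wells, under a hypothesis of fast relaxation within each well. Working with the sampled chain removes the need for an auxiliary process or for any theory of partial differential equations.

The individual tools here are classical, and what we offer is their arrangement. Lemma~\ref{t:path} is the path argument of \cite{HS,HKS}; see also \cite{DS}. The Brownian bridge representation of the transition density is well known \cite{Rogers}. Propagating a bound on a density by invariance is the ``warm start'' device of \cite{LS}. Zhang, Liang and Charikar \cite{ZLC} advocated hitting times over mixing times for Langevin optimization. That the depth of a well determines the time to leave it, as in part~(iii), is familiar from Freidlin--Wentzell theory \cite{FW}.

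\section{Low Temperature Bounds}

\subsection{General theory}

\wham{Notation}
Fix $M\ge1$ bounding the operator norm of $\nabla^2\Gamma$, and assume throughout that $\temp\le1/(2M)$. The letters $c,C$ denote positive constants that do not depend on $\temp$. Let $P^t$ be the transition kernel of the diffusion, and $B(z,r)$ the ball of radius $r$ about $z$. We use the unnormalized Gibbs measure
\[
m(dx)=e^{-\Gamma(x)/\temp}\,dx,
\]
and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(m)$. With $Z_1=\int e^{-\Gamma}dx<\infty$, the factorization $e^{-\Gamma/\temp}=e^{-\Gamma}e^{-(1/\temp-1)\Gamma}$ gives
\begin{equation}
m\{\Gamma\ge r\}\le Z_1e^{r}e^{-r/\temp},\qquad r\ge0.
\label{e:tail}
\end{equation}
In particular $m(\R^d)\le Z_1$.

\wham{Girsanov's formula}
Apart from It\^o's formula and basic properties of martingales and Markov processes, we quote only the following \cite[Cor.~3.5.16 and Prop.~5.3.6]{KS}. Let $Y_s=x+\sqrt{2\temp}\,B_s$. If $\nabla\Gamma$ is Lipschitz, then the law on $[0,t]$ of the diffusion \eqref{e:dyn} started at $x$ has density
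\begin{equation}
\exp\Big\{-\frac1{2\temp}\int_0^t\nabla\Gamma(Y_s)\cdot dY_s-\frac1{4\temp}\int_0^t|\nabla\Gamma(Y_s)|^2\,ds\Big\}
\label{e:Girsanov}
\end{equation}
with respect to the law of $Y$.

\begin{lemma}[Transition density]
\label{t:kernel}
\textbf{(i)} For $t>0$ we have $m(dx)P^t(x,dy)=k_t(x,y)\,dx\,dy$ with $k_t$ symmetric. In particular, $mP^t=m$.

\wham{(ii)} For every $x$ and every $t\ge\temp$,
\[
P^t(x,\cdot\,)\le\temp^{-d}e^{(M+1/\temp)\Gamma(x)}\,m(\,\cdot\,).
\]

\wham{(iii)} For each bounded set $D$ there is $c>0$ such that
\[
k_\temp(x,y)\ge c\,\temp^{-d}e^{-\Gamma(z)/\temp},\qquad z\in D,\quad x,y\in B(z,2\temp).
\]
\end{lemma}

\PF
By It\^o's formula, the stochastic integral in \eqref{e:Girsanov} equals $\Gamma(Y_t)-\Gamma(x)-\temp\int_0^t\Delta\Gamma(Y_s)\,ds$. Conditioning on $Y_t=y$ gives $P^t(x,dy)=e^{\Gamma(x)/\temp}k_t(x,y)\,dy$ for every $x$, where
\begin{equation}
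\begin{aligned}
k_t(x,y)&=(4\pi\temp t)^{-d/2}\exp\Big\{-\frac{\Gamma(x)+\Gamma(y)}{2\temp}-\frac{|x-y|^2}{4\temp t}\Big\}\,\Phi_t(x,y),\\
\Phi_t(x,y)&=\Expect\exp\Big\{\int_0^1\Big(\frac t2\Delta\Gamma-\frac t{4\temp}|\nabla\Gamma|^2\Big)\big((1-s)x+sy+\sqrt{2\temp t}\,b_s\big)\,ds\Big\},
\end{aligned}
\label{e:kernel}
\end{equation}
and $b$ is a standard Brownian bridge on $[0,1]$. Part (i) follows because $(b_s)$ and $(b_{1-s})$ have the same law.

For (ii), Taylor's formula gives $0\le\Gamma(x-\nabla\Gamma(x)/M)\le\Gamma(x)-|\nabla\Gamma(x)|^2/(2M)$, and then
\[
\Gamma(y)\le\Gamma(x)+\temp|\nabla\Gamma(x)|^2+\Big(\frac1{4\temp}+\frac M2\Big)|x-y|^2
\le(1+2M\temp)\Gamma(x)+\frac{|x-y|^2}{2\temp}.
\]
Also $\Phi_\temp\le e^{d/4}\le(4\pi)^{d/2}$. Hence the density of $P^\temp(x,\cdot\,)$ with respect to $m$ is at most
\[
\temp^{-d}\exp\Big\{\frac{\Gamma(x)+\Gamma(y)}{2\temp}-\frac{|x-y|^2}{4\temp^2}\Big\}\le\temp^{-d}e^{(M+1/\temp)\Gamma(x)}.
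\]
This is (ii) for $t=\temp$. For larger $t$, apply $P^{t-\temp}$ and use (i).

For (iii), put $t=\temp$ in \eqref{e:kernel}. We have $|x-y|\le4\temp$ and $\Gamma(x),\Gamma(y)\le\Gamma(z)+C\temp$. On the event $\{\max_s|b_s|\le1\}$, which has positive probability, the integrand in $\Phi_\temp$ is at least $-C$. So $\Phi_\temp(x,y)\ge c$.
\qed

\medskip
The Dirichlet form of the sampled chain is defined for bounded measurable $f$ by
\[
\clE(f)=\frac12\iint[f(x)-f(y)]^2k_\temp(x,y)\,dx\,dy=\|f\|^2-\langle f,P^\temp f\rangle .
\]
The energy landscape enters through the next lemma.

\begin{lemma}[Path inequality]
\label{t:path}
Let $E>\Ecrit$ and let $K$ be compact. For all sufficiently small $\temp$, every bounded measurable $f$ that vanishes on $\{\Gamma\le\temp\}$ satisfies
\[
\int_Kf^2\,dm\le e^{E/\temp}\,\clE(f).
\]
\end{lemma}

\PF
Fix $E_1\in(\Ecrit,E)$. Consider the set of $z$ that can be joined to a global minimizer by a polygonal path, of length less than $\ell$, on which $\Gamma<\Gamma(z)+E_1$. This set is open, since a short segment can be added to the path. By the definition of $\Ecrit$, it increases to $\R^d$ as $\ell\to\infty$. Fix $\ell$ so that it contains $K$. The paths from points of $K$ all lie in the bounded set $D=\{\Gamma\le\max_K\Gamma+E_1\}$.

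Let $z\in K$ and $J=\lceil\ell/\temp\rceil$. Choose points $z=z_0,\dots,z_J$ on its path with $|z_j-z_{j-1}|\le\temp$ and $\Gamma(z_J)=0$. Let $\xi_0,\dots,\xi_J$ be independent, with $\xi_j$ uniform on $B(z_j,\temp)$. Then $\Gamma(\xi_J)\le M\temp^2/2\le\temp$, so $f(\xi_J)=0$. By Cauchy--Schwarz,
\begin{equation}
\Expect f(\xi_0)^2\le\Expect[f(\xi_0)-f(\xi_J)]^2\le J\sum_{j=1}^J\Expect[f(\xi_{j-1})-f(\xi_j)]^2 .
\label{e:CS}
\end{equation}
Both $\xi_{j-1}$ and $\xi_j$ lie in $B(z_j,2\temp)$, and their joint density is at most $C\temp^{-2d}$. By Lemma~\ref{t:kernel}~(iii), each term of the sum is therefore at most $C\temp^{-d}e^{(\Gamma(z)+E_1)/\temp}\clE(f)$. Since $\Gamma\ge\Gamma(z)-C\temp$ on $B(z,\temp)$,
\[
\int_{B(z,\temp)}f^2\,dm\le C\temp^{d}e^{-\Gamma(z)/\temp}\,\Expect f(\xi_0)^2\le C\temp^{-2}e^{E_1/\temp}\clE(f),
\]
with $C$ independent of $z$ and $f$. Cover $K$ by $C\temp^{-d}$ such balls, and note that $C\temp^{-d-2}e^{E_1/\temp}\le e^{E/\temp}$ for small $\temp$.
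\qed

\begin{proposition}[Hitting time]
\label{t:hit}
Let $\tau=\inf\{t\ge0:\Gamma(X_t)\le\temp\}$. For every $E>\Ecrit$ and every $x$,
\[
\lim_{\temp\downarrow0}\ \temp\log\Prob_x\{\tau>e^{E/\temp}\}=-\infty .
\]
\end{proposition}

\PF
Fix $E_1\in(\Ecrit,E)$ and $R>1$, and set
\[
U=\{\temp<\Gamma\le R\},\qquad u_n(y)=\Prob_y\{X_0,X_\temp,\dots,X_{n\temp}\in U\}.
\]
Each $u_n$ vanishes off $U$, and $0\le u_{n+1}=\mathbf 1_UP^\temp u_n\le u_n$. Lemma~\ref{t:path} with $K=\{\Gamma\le R\}$ gives, for small $\temp$ and all $n$,
\[
\|u_{n+1}\|^2\le\langle u_n,P^\temp u_n\rangle=\|u_n\|^2-\clE(u_n)\le(1-e^{-E_1/\temp})\|u_n\|^2 .
\]
By Cauchy--Schwarz, $\int u_n\,dm\le Z_1\exp\{-\frac n2e^{-E_1/\temp}\}$.

Take $n=\lfloor e^{E/\temp}\rfloor$, so that $(n+1)\temp\le e^{E/\temp}$. If $\tau>e^{E/\temp}$, then either $X_\temp,\dots,X_{(n+1)\temp}$ all lie in $U$, or one of them lies in $\{\Gamma>R\}$. By Lemma~\ref{t:kernel}~(ii),
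\[
\Prob_x\{\tau>e^{E/\temp}\}\le\temp^{-d}e^{(M+1/\temp)\Gamma(x)}\Big[\int u_n\,dm+(n+1)\,m\{\Gamma>R\}\Big].
\]
The integral is doubly exponentially small in $1/\temp$, because $E>E_1$. Using \eqref{e:tail} for the other term,
\[
\limsup_{\temp\downarrow0}\ \temp\log\Prob_x\{\tau>e^{E/\temp}\}\le\Gamma(x)+E-R,
\]
and $R$ is arbitrary.
\qed

\subsection{Best-state Langevin--gradient}

\wham{Proof of Theorem~\ref{t:main}~(i):}
Fix $E_1\in(\Ecrit,E)$. By \eqref{e:design} we have $\temp\to0$, $\eta/\temp=\Lambda/a$, and $\temp\log\Tf\to E$. So for small $\delta$ we have $\temp<\eta$ and, by Proposition~\ref{t:hit},
\begin{equation}
\Prob_x\{\tau>\Tf-1\}\le\Prob_x\{\tau>e^{E_1/\temp}\}\le e^{-2\eta/\temp}\le\delta^{1/N}.
\label{e:onerun}
\end{equation}
By independence, with probability at least $1-\delta$ some trajectory visits $\{\Gamma\le\temp\}$ before time $\Tf$. The best state then has objective value less than $\eta$, so it lies in $\clS$. The gradient flow from this state attains accuracy $\varepsilon$ by time $\TGD$.
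\qed

\medskip
This completes the proof of the best-state work bound of \cite{KM}. The other two parts are further consequences of Lemma~\ref{t:kernel}~(ii).

\subsection{Parallel Langevin--gradient}
\label{s:parallel}

\wham{Proof of Theorem~\ref{t:main}~(ii):}
If $\Gamma(y)\le\temp$ and $t\ge1$, then $P^t(y,\cdot\,)\le e^2\temp^{-d}m$ by Lemma~\ref{t:kernel}~(ii). The strong Markov property at $\tau$, together with \eqref{e:tail} and \eqref{e:onerun}, gives
\[
\Prob_x\{X_{\Tf}\notin\clS\}\le\Prob_x\{\tau>\Tf-1\}+e^2\temp^{-d}\,m\{\Gamma\ge\eta\}\le C\Lambda^de^{-\Lambda/a}.
\]
Now $\Lambda/a\ge\Lambda+(1-a)\Lambda\ge\Lambda+(d+1)\log\Lambda$. The right side is thus at most $C\Lambda^{-1}\delta^{1/N}$, which proves \eqref{e:terminal}. By independence, some terminal state lies in $\clS$ with probability at least $1-\delta$.
\qed

\wham{The restriction on $a$}
Let $\Gamma(x)=|x|^2/2$ on $\R^4$ and $\clS=\{\Gamma\le1\}$. Take $X_0=0$, $N=1$ and $a=1-1/L$. Then $X_T$ is centered Gaussian with covariance $\temp(1-e^{-2T})I$, so
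\[
\Prob_0\{X_T\notin\clS\}=(1+s)e^{-s},\qquad s=[\temp(1-e^{-2T})]^{-1}.
\]
At $T=\Tf$ we have $s=L+1+o(1)$, and the probability is asymptotic to $L\delta/e$. So $a\uparrow1$ alone does not imply \eqref{e:terminal}.

\subsection{Short horizons}

\wham{Proof of Theorem~\ref{t:main}~(iii):}
Fix $E_1\in(E,\Ecrit)$. Choose $x$ such that $H(x,y)$ exceeds $h=\Gamma(x)+E_1$ for every global minimizer $y$. Let $O$ be the connected component of $\{\Gamma<h\}$ containing $x$. It is open and bounded, it contains no global minimizer, and $\Gamma=h$ on its boundary. We may therefore fix $\varepsilon\in(0,c_\clS]$ with $\varepsilon<\inf_O\Gamma$. The gradient flow cannot leave $O$, so both methods fail unless some diffusion leaves $O$ by time $\Tf$.

Let $\sigma$ be the exit time from $O$. The function $V=e^{\Gamma/\temp}$ satisfies $\temp\Delta V-\nabla\Gamma\cdot\nabla V=V\Delta\Gamma\le Md\,V$. By It\^o's formula and optional stopping,
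\[
\Prob_y\{\sigma\le\temp\}\le Ce^{(\Gamma(y)-h)/\temp},\qquad y\in O .
\]
For $j\ge1$, the Markov property and Lemma~\ref{t:kernel}~(ii) then give
\[
\Prob_x\{j\temp<\sigma\le(j+1)\temp\}\le C\temp^{-d}e^{\Gamma(x)/\temp}\int_Oe^{(\Gamma(y)-h)/\temp}\,m(dy)\le C\temp^{-d}e^{-E_1/\temp}.
\]
The final bound also holds for $j=0$, by the previous display with $y=x$. Summing over $j\le\Tf/\temp$ and using $\temp\log\Tf\to E<E_1$, we obtain $N\,\Prob_x\{\sigma\le\Tf\}\to0$.
\qed

\section{Conclusions}

The work bound for restarted Langevin--gradient optimization rests on two facts about the diffusion sampled at step $\temp$. A lower bound on its transition density, chained along a path, brings it close to a global minimizer in time $\exp\{(\Ecrit+o(1))/\temp\}$. An upper bound, which invariance preserves, makes high objective values unlikely at any later time. Barriers between global minimizers affect the spectral gap, but they need not be crossed and do not affect this exponent.

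As in \cite{KM}, the results are asymptotic for a fixed objective. The constants depend on the dimension and on the lengths of the paths in Lemma~\ref{t:path}.

\appendix

\section{Borderline temperatures}

Let $\pi_\temp=m/m(\R^d)$ be the Gibbs distribution. The argument of \cite{KM} yields \eqref{e:terminal} when $E>\Ebar$ and $\pi_\temp(\clS^c)=o(\delta^{1/N})$. For a given objective, this may allow $a$ slightly closer to one than Theorem~\ref{t:main}~(ii) does. The following covers these temperatures too. It is not used in the proof of the theorem.

\begin{proposition}
Under \eqref{e:design} with $E>\Ebar$, for every $x$,
\[
\Prob_x\{X_{\Tf}\notin\clS\}=\pi_\temp(\clS^c)+o(\delta^{1/N}).
\]
\end{proposition}

\PF
Fix $E_1\in(\Ebar,E)$, a global minimizer $x^\star$, and $K=\{\Gamma\le R\}$ with $R>1$. Since $H(z,x^\star)\le\Gamma(z)+\Ebar$, all paths in the proof of Lemma~\ref{t:path} may be taken to end at $x^\star$. By independence, the first inequality in \eqref{e:CS} requires only $\Expect f(\xi_J)=0$. So the lemma holds, with exponent $E_1$, for all bounded measurable $f$ with Lebesgue average zero on $B(x^\star,\temp)$.

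Let $f_t=P^t\mathbf 1_{\clS^c}-\pi_\temp(\clS^c)$ and $v(t)=\|f_t\|^2\le Z_1$, and let $c_t$ be the average of $f_t$ on that ball. We have $\int f_t\,dm=0$ and $|f_t-c_t|\le1$. This gives a weak Poincar\'e inequality in the sense of \cite{RW}:
\[
v(t)\le\|f_t-c_t\|^2\le e^{E_1/\temp}\clE(f_t)+m(K^c).
\]
By the symmetry of $P^{\temp/2}$ we have $\clE(f_t)=v(t)-v(t+\temp/2)$. Hence
\[
v(t+\temp/2)-m(K^c)\le(1-e^{-E_1/\temp})\,[v(t)-m(K^c)].
\]
Iterating $\lfloor\Tf\rfloor$ times gives $v(\Tf-\temp)\le Z_1\exp\{-\lfloor\Tf\rfloor e^{-E_1/\temp}\}+m(K^c)$. By Lemma~\ref{t:kernel}~(ii) and Cauchy--Schwarz,
\[
|f_{\Tf}(x)|\le\temp^{-d}e^{(M+1/\temp)\Gamma(x)}\sqrt{Z_1\,v(\Tf-\temp)} .
\]
With \eqref{e:tail} this yields $\limsup\temp\log|f_{\Tf}(x)|\le\Gamma(x)-R/2$. The claim follows, since $R$ is arbitrary and $\delta^{1/N}=e^{-a\eta/\temp}$.
\qed

\end{document}
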